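# Causal effects beyond a mean shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L_1$ distance between counterfactual densities has been proposed as a way to detect treatment effects beyond a mean shift. It is, however, positive for a pure shift. We ask how large the distance that remains after removing the shift must be before it can be detected. We consider an experiment with $N$ sources, each with $m$ units per arm and its own unknown average effect, and find the minimax separation rate up to constants for every $N$, every smoothness $\beta$ and every outcome dimension $d$. The unknown shifts cost nothing while $N<m^{2\beta+d/2-2}$. Beyond that point, further sources help only logarithmically, and no number of sources gives a rate below $m^{-\beta}$. The optimal rate is attained by a test whose level holds in finite samples without any regularity conditions. For a single experiment we also find the rate when the best-fitting shift is removed instead of the mean shift. It carries a logarithmic penalty exactly when $4\beta+d<4$.

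## 1 Introduction

Let $Y^a\in\mathbb R^d$ be the potential outcome under treatment $a\in\{0,1\}$, with density $p_a$. Kim, Kim and Kennedy (2018) measure the effect of treatment by
$$D(p_1,p_0)=\int|p_1(y)-p_0(y)|\,dy .$$
They recommend it alongside the average treatment effect (ATE), as a check on whether treatment does more than move the mean. Their framework includes multi-source experiments, in which treatment is randomized separately within each of $N$ sources, such as hospitals or schools.

The distance does not separate a shift from other effects. If $Y^0$ is uniform on $[0,1]$ and $Y^1=Y^0+1$, then $D$ takes its largest possible value, although everyone responds identically. A natural remedy is to remove the ATE first. Write $q_{a,x}$ for the density of $Y^a-\mathbb E(Y^a\mid X=x)$ in source $x$, and set
$$\Psi=\frac1N\sum_{x=1}^N D(q_{1,x},q_{0,x}).\tag{1}$$
By the coupling characterization of total variation, $\Psi/2$ is the smallest share of subjects, compatible with the marginal laws, whose individual effect differs from the ATE of their source.

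We ask how large $\Psi$ must be to be detected with $m$ units per arm in each source. If the means were known, the answer for $\beta$-smooth densities would be $(Nm^2)^{-\beta/(4\beta+d)}$, so that many small sources could substitute for a few large ones. We show that the actual answer is
$$r_{N,m}=\begin{cases}(Nm^2)^{-\beta/(4\beta+d)},&N<m^\kappa,\\[3pt] \big[m\,\min\{\log(eN/m^\kappa),\,m\}\big]^{-\beta/2},&N\ge m^\kappa,\end{cases}\qquad \kappa=\Big(2\beta+\frac d2-2\Big)_+ .\tag{2}$$
For example, when $d=\beta=1$, the polynomial benefit of adding sources ends at $N=\sqrt m$.

#### Relation to previous work

Tests of a constant treatment effect have been developed by Koenker and Xiao (2002), Ding, Feller and Miratrix (2016), and Chung and Olivares (2021). They concern valid calibration with a fixed number of unknown shifts. Work on multi-site experiments with small sites, such as de Chaisemartin and Deeb (2024), studies how the ATE varies between sites. Our question concerns variation within them.

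Without an unknown shift, the separation rate for one experiment is $m^{-2\beta/(4\beta+d)}$ (Ingster, 1987; Arias-Castro, Pelletier and Saligrama, 2018). Our random-sign perturbations follow Ingster. The closest minimax result that we know is due to Collier (2012), who tests whether two periodic curves in Gaussian noise are shifts of each other. His bounds differ by a logarithmic factor. Section 4 settles the corresponding question for densities on $\mathbb R^d$, and uses his idea of minimizing a quadratic statistic over shifts.

With many sources, the means are incidental parameters in the sense of Neyman and Scott (1948). Differences within triples identify a law up to location if its characteristic function has no zeros (Kotlarski, 1967). Lower bounds on that function lead to rates of estimation, which can be polynomial in $N$ (Li and Vuong, 1998). Smoothness gives no such lower bound. Indeed, Yellott and Iverson (1992) observed that band-limited functions of the form $f\cdot(1\pm\cos)$ can share all autocorrelations up to a given order. The floor $m^{-\beta}$ in (2) is their example in statistical form. The logarithmic regime is akin to Gaussian deconvolution (Carroll and Hall, 1988), although here the outcomes are measured without error.

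#### Overview of contributions

We make four contributions. First, we give a test that has finite-sample level under the whole null hypothesis and detects effects of order (2). Second, we prove a matching lower bound, including the transitions between regimes. Third, we show that the logarithmic regime persists for bounded outcomes. Fourth, we determine the rate for the distance to the best-fitting shift, for all $N$ when $\beta\ge1$ and for all $\beta$ when $N=1$. All proofs are in the Supplementary Materials.

## 2 Preliminaries

### 2.1 Setup and Identification

Let $X\in\{1,\dots,N\}$ label the source and let $A$ be the treatment. We assume consistency and $A\perp Y^a\mid X$, and we condition on the sources and treatments. We then observe, independently for each $(a,x)$, $m$ i.i.d. outcomes with density $q_{a,x}(\cdot-\mu_{a,x})$. The means $\mu_{a,x}\in\mathbb R^d$ are unknown and unrestricted. The null hypothesis is
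$$H_0:\quad\text{in every source, the law of }Y^1\text{ is a translate of the law of }Y^0 .$$
Equivalently, $\Psi=0$.

Put $k=d+1$ and $\varphi_q(\omega)=\int e^{\mathrm i\omega\cdot y}q(y)\,dy$. We assume that each $q_{a,x}$ lies in the class $\mathcal P(\beta,R)$ of mean-zero densities satisfying the following conditions.

- **(A1)** *Tails*: $q(y)\le R(1+|y|)^{-(5d+5)}$.
- **(A2)** *Smoothness*: $\int_{|\omega|>t}|\partial^\gamma\varphi_q(\omega)|^2d\omega\le Rt^{-2\beta}$ for all $t\ge1$ and $|\gamma|\le2k$.

Condition (A2) is a Nikol'ski condition of order $\beta$ on the functions $y^\gamma q(y)$. Both conditions hold for $\beta$-Hölder densities of bounded support. We have not optimized the exponent in (A1).

Fix $\alpha\in(0,1/2)$. The *minimax separation* $\varepsilon^*_{N,m}$ is the infimum of those $\varepsilon$ for which some test has both error probabilities at most $\alpha$, uniformly over the model, for $H_0$ against $\Psi\ge\varepsilon$.

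**Notation.** Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $(\beta,d,R,\alpha)$. All rate statements assume $R\ge R_0(\beta,d)$ and $m\ge m_0(\beta,d,R,\alpha)$. We write $B_L$ for the centered ball of radius $L$, and
$$\|g\|_{j,L}^2=\sum_{|\gamma|\le j}\int_{B_L}|\partial^\gamma g|^2 ,$$
with associated real inner product $\langle\cdot,\cdot\rangle_{j,L}$. The *spectrum* of a function is the support of its Fourier transform.

## 3 Testing for an Effect Beyond a Mean Shift

### 3.1 Proposed Test and Its Properties

Centering outcomes at an estimated mean blurs their density. If both arms are centered in the same way, however, they are blurred identically under $H_0$. We therefore compare the blurred densities directly.

**Algorithm 1.** Choose an integer $J\le m/4$ and a frequency cutoff $L$, and let $b=\lfloor m/(4J)\rfloor$.

1. In each arm of each source, form $2J$ disjoint groups of $2b$ units.
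2. In group $l$, let $\bar Y$ be the mean of the last $b$ outcomes, and compute
$$V_{a,x,l}(\omega)=\frac1b\sum_{i=1}^b e^{\mathrm i\omega\cdot(Y_i-\bar Y)}.$$
3. Set $Z_{x,l}=V_{1,x,l}-V_{0,x,l}$, and $T_{x,j}=\langle Z_{x,2j-1},Z_{x,2j}\rangle_{2k,L}$ for $j\le J$.
4. Reject if $\sum_{x,j}T_{x,j}>\{2\log(1/\alpha)\sum_{x,j}T_{x,j}^2\}^{1/2}$.

Step 4 is the usual self-normalization under symmetry (Efron, 1969).

**Theorem 3.1.** *For every $J$ and $L$, Algorithm 1 has level at most $\alpha$ under $H_0$, whatever the outcome distributions. Take $J=\lceil\{12+32\log(1/\alpha)\}/\alpha\rceil$ and*
$$L=\begin{cases}(Nm^2)^{1/(4\beta+d)},&N<m^\kappa,\\ \big[c\,m\min\{\log(eN/m^\kappa),m\}\big]^{1/2},&N\ge m^\kappa,\end{cases}$$
*with $c$ sufficiently small. Then, under (A1) and (A2), the power is at least $1-\alpha$ whenever $\Psi\ge Cr_{N,m}$.*

Under the alternative the two arms are blurred by different unknown laws, and this could cancel a real difference. The main step of the proof shows that at most a factor $e^{CL^2/m}$ can be lost in this way.

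### 3.2 Minimax Separation Rate

**Theorem 3.2.** *For all $\beta>0$, $d\ge1$ and $N\ge1$,*
$$\varepsilon^*_{N,m}\asymp r_{N,m}.$$

When $N\ge m^{3\kappa/2}$, the lower bound uses only two known centered densities, shared by all sources. In that range, assuming a common shape across sources would not help.

The densities used for Theorem 3.2 have unbounded support. The logarithmic regime does not depend on this.

**Proposition 3.1.** *Restrict the model to outcomes in $[-2,2]^d$. If $\log(eN)\le cm^{1/3}$, the minimax separation is at least $c\{m\log(eN)\}^{-\beta/2}$. If also $N\ge m^{3\kappa/2}$, it is of order $r_{N,m}$.*

#### 3.2.1 Connections to oracle bounds

**Proposition 3.2.** *If the means $\mu_{a,x}$ are known, the minimax separation is of order $(Nm^2)^{-\beta/(4\beta+d)}$ for all $N$.*

This oracle examines the densities at resolution $(Nm^2)^{-1/(4\beta+d)}$. The mean of one source can be located only to within $m^{-1/2}$, and the other sources carry no information about it. The oracle rate is attainable exactly as long as the oracle resolution is at least of order $m^{-1/2}$. When $4\beta+d<4$ this fails even for one experiment, and $\varepsilon^*_{1,m}\asymp m^{-\beta/2}$.

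## 4 Density Effect based on the Best-Fitting Shift

One may prefer to remove whichever shift fits best. This gives
$$\Psi^-=\frac1N\sum_{x=1}^N\inf_{t\in\mathbb R^d}D\{q_{1,x},q_{0,x}(\cdot-t)\}\le\Psi .$$
The null hypothesis is unchanged. Define $\varepsilon^-_{N,m}$ as $\varepsilon^*_{N,m}$, with $\Psi^-$ in place of $\Psi$.

**Corollary 4.1.** *If $\beta\ge1$, then $\varepsilon^-_{N,m}\asymp r_{N,m}$ for all $N$.*

For rough densities the two problems differ, because fine features can align the arms more accurately than their means do.

**Theorem 4.1.** *For a single experiment,*
$$\varepsilon^-_{1,m}\asymp\begin{cases}m^{-2\beta/(4\beta+d)},&4\beta+d\ge4,\\[2pt] \big(m/\sqrt{\log m}\big)^{-2\beta/(4\beta+d)},&4\beta+d<4.\end{cases}$$

For a scalar outcome, the unknown shift is therefore free if and only if $\beta\ge3/4$.

## 5 Discussion

Our results bear on design. To detect departures from a constant effect within sources, it is the size of the sources that eventually matters. Once $N$ exceeds $m^\kappa$, multiplying $N$ by any fixed power of $m$ improves the worst-case detectable effect only by a power of $\log m$.

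Three questions remain open. We have not determined $\varepsilon^-_{N,m}$ when $\beta<1$ and $N$ grows. For bounded outcomes we have not found the rate for all $N$, and we do not claim the floor $m^{-\beta}$ there. Finally, the optimal cutoff in Algorithm 1 depends on $\beta$, although the validity of the test does not, and we have not studied the cost of adaptation.

# Supplementary Materials

## A Notation and Useful Lemmas

We use three standard facts.

- **(F1)** *Le Cam's method.* Suppose one prior is supported on the null, and another gives mass at least $1-\delta$ to the alternatives at separation $\varepsilon$. If the mixtures have total variation distance below $1-2\alpha-\delta$, the minimax separation is at least $\varepsilon$. Total variation and squared Hellinger distance $d_H^2$ are subadditive over products.
- **(F2)** *Hypercontractivity* (O'Donnell, 2014, Chapter 9). A polynomial $U$ of degree two in independent uniform signs satisfies $(\mathbb E|U|^j)^{1/j}\le j(\mathbb EU^2)^{1/2}$ for $j\ge2$.
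- **(F3)** *Talagrand's inequality* (Giné and Nickl, 2016, Section 3.3). Let $S$ be the supremum of $|(\mathbb P_n-\mathbb P)g|$ over a separable class with $\operatorname{var}g\le\sigma^2$ and $|g|\le U$. Then $S\le2\mathbb ES+C(\sigma\sqrt{z/n}+Uz/n)$ with probability at least $1-e^{-z}$.

**Lemma A.1.** *Let $s,s'$ be independent vectors of independent uniform signs. If the matrix $M$ has summable entries and $\|M\|_{op}\le1/2$, then*
$$\big|\log\mathbb Ee^{s^\top Ms'}-\tfrac12\|M\|_F^2\big|\le\|M\|_{op}^2\|M\|_F^2 .$$

*Proof.* By truncation we may take $M$ finite. Since $\cosh z\le e^{z^2/2}$, replacing $s'$ and then $s$ by standard Gaussian vectors increases the expectation. The result is $\det(I-M^\top M)^{-1/2}$, which gives the upper bound. For the lower bound, integrate over $s'$ and apply Jensen's inequality in $s$. Then use $\log\cosh z\ge z^2/2-z^4/12$ and $\mathbb E(s^\top M_j)^4\le3|M_j|^4\le3\|M\|_{op}^2|M_j|^2$ for each column $M_j$. ∎

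### A.1 The densities used in the lower bounds

Let $\chi\ne0$ be a real, even Schwartz function with spectrum in $[-1/2,1/2]$. Let $f_1$ be the density proportional to $\chi^2*(1+y^2)^{-(5d+5)/2}$, and set $f(y)=\prod_{j\le d}f_1(y_j)$.

The function $f_1$ is even and entire, has spectrum in $[-1,1]$, and satisfies $f_1(y)\asymp(1+|y|)^{-(5d+5)}$. Differentiating the convolution gives $|f_1'(y+\mathrm iv)|\lesssim f_1(y)$ for $|v|\le1$. For such $v$, the ratio $\rho(y)=f(y+\mathrm ive_1)/f(y)$ therefore satisfies
$$|\rho-1|\lesssim|v|,\qquad\int f\rho=1,\qquad f\rho\text{ has spectrum in }[-1,1]^d.\tag{A.1}$$

Let $K_0$ be a real Schwartz function with spectrum in $[-2\pi,2\pi]^d$ and with $K_0(l)=1\{l=0\}$ on $\mathbb Z^d$. A product of sinc functions times a band-limited Schwartz function will do. Put $K(y)=K_0(y)\cos(4\pi y_1)$. For $L\ge3$ and signs $s=(s_l)_{l\in\mathbb Z^d}$, define
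$$w_s(y)=\sum_ls_lK(Ly-l).$$
This function is uniformly bounded and $CL$-Lipschitz, and $w_s(l/L)=s_l$. Hence $\int f|w_s|\gtrsim\int fw_s^2\gtrsim1$.

With $\epsilon=c_1L^{-\beta}$, set
$$q_s=f(1+\epsilon w_s),\qquad q^\pm(y)=f(y)\{1\pm\epsilon\cos(Ly_1)\}.$$
Below, $c_1$ is a small constant and $C_1$ is a large one. Both are chosen last.

The functions $w_s$ and $\cos(Ly_1)$ have spectrum in $\{|\omega_1|\ge L\}$. They are thus orthogonal to every integrable function with spectrum in $[-1,1]^d$. In particular, $q_s$ and $q^\pm$ are mean-zero densities. They satisfy (A1). They also satisfy (A2), since each perturbation, multiplied by $y^\gamma$, has $L_2$ norm $O(\epsilon)$ and spectrum in $B_{CL}$. Moreover,
$$D(q_s,q_{-s})\gtrsim\epsilon,\qquad D(q^+,q^-)\gtrsim\epsilon.\tag{A.2}$$
All these densities have characteristic function $\varphi_f$ on $B_1$. So any two of them satisfy
$$D\{q',q(\cdot-t)\}\ge\sup_{|\omega|\le1}|\varphi_f(\omega)||1-e^{\mathrm i\omega\cdot t}|\gtrsim\min(|t|,1).\tag{A.3}$$

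Finally, $\int fw_sw_{s'}=s^\top Gs'$, where $G_{ll'}=\int f(y)K(Ly-l)K(Ly-l')\,dy$. The kernel $K$ is Schwartz, and $f(y)/f(y')$ is bounded by a polynomial in $|y-y'|$. Therefore
$$|G_{ll'}|\lesssim\frac{L^{-d}f(l/L)}{(1+|l-l'|)^{d+3}},\qquad\|G\|_{op}\lesssim L^{-d},\qquad\|G\|_F^2\lesssim L^{-d}.\tag{A.4}$$

## B Proofs for Section 3

### B.1 Proof of Theorem 3.1

In the next two lemmas we fix a source and drop it from the notation. Let $\varphi_a$ be the characteristic function of $q_a$. The mean of $V_a$ is
$$g_a(\omega)=\varphi_a(\omega)\,\varphi_a(-\omega/b)^b .$$
By (A1), moments up to order $4k$ are uniformly bounded.

**Lemma B.1.** *If $1\le L\le cm$, then $D(q_1,q_0)\lesssim e^{CL^2/m}\|g_1-g_0\|_{2k,L}+L^{-\beta}$.*

*Proof.* Choose $c_0\le1$ so that $|\varphi_a-1|\le1/4$ on $B_{c_0}$. On that ball, $\ell_a=\log\varphi_a$ is bounded in $C^k$, and its value and gradient vanish at zero. For any $C^k$ function $\ell$ with this vanishing property, define $S\ell(\omega)=b\ell(-\omega/b)$. Since $k\ge2$, Taylor's theorem gives
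$$\|S\ell\|_{C^k(B_t)}\lesssim\frac{1+t^2}{m}\,\|\ell\|_{C^k(B_{c_0})},\qquad t\le c_0b.\tag{B.1}$$

We first treat low frequencies. For large $m$, on $B_{c_0}$ we have $|g_a-1|\le1/2$ and $\log g_a=(I+S)\ell_a$, and $S$ has norm at most $1/2$. Hence
$$\eta:=\|\ell_1-\ell_0\|_{C^k(B_{c_0})}\lesssim\|g_1-g_0\|_{C^k(B_{c_0})}\lesssim\|g_1-g_0\|_{2k,L}.$$
The last step is the Sobolev embedding on $B_1$.

On all of $B_L$ we have $\varphi_a=g_ae^{-S\ell_a}$, so
$$\varphi_1-\varphi_0=(g_1-g_0)e^{-S\ell_1}+g_0\big(e^{-S\ell_1}-e^{-S\ell_0}\big).$$
By (B.1), the two exponential factors have $C^k(B_L)$ norms $O(e^{CL^2/m})$ and $O(\eta e^{CL^2/m})$, respectively. Also $\|g_0\|_{k,L}\lesssim1$, because $g_0$ is $\varphi_0$ times a characteristic function with bounded derivatives. Thus
$$\|\varphi_1-\varphi_0\|_{k,L}\lesssim e^{CL^2/m}\|g_1-g_0\|_{2k,L}.$$
Cauchy–Schwarz and Plancherel give $D(q_1,q_0)\lesssim\|\varphi_1-\varphi_0\|_{k,\infty}$. By (A2), frequencies outside $B_L$ contribute $O(L^{-\beta})$. ∎

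**Lemma B.2.** *For $L\ge1$, the covariance operator $\Sigma$ of $V_1-V_0$, with respect to $\langle\cdot,\cdot\rangle_{2k,L}$, satisfies*
$$\|\Sigma\|_F\le\sigma:=CL^{2+\kappa-2\beta}/m.$$

*Proof.* It suffices to treat one arm. Let $W_i=Y_i-\mu$, $\bar W=\bar Y-\mu$ and $M(\omega)=e^{-\mathrm i\omega\cdot\bar W}$. Put $\zeta(\omega)=b^{-1}\sum_{i\le b}e^{\mathrm i\omega\cdot W_i}-\varphi(\omega)$. Then
$$V-g=M\zeta+(M-\mathbb EM)\varphi ,$$
and the two terms are centered and uncorrelated.

The covariance of the first term has squared Frobenius norm $\mathbb E\langle M\zeta,M'\zeta'\rangle_{2k,L}^2$, where primes denote an independent copy. By Leibniz's rule, this inner product is the real part of a finite sum of integrals
$$\int_{B_L}U\,\partial^\gamma\zeta\,\overline{\partial^{\gamma'}\zeta'},\qquad |U(\omega)|\lesssim(1+|\bar W|)^{2k}(1+|\bar W'|)^{2k},$$
where $U$ is determined by $(\bar W,\bar W')$. Given these variables, each integral is a doubly centered two-sample average. Its second moment is at most
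$$\frac1{b^2}\,\mathbb E\Big[(1+|W|)^{4k}(1+|W'|)^{4k}\Big|\int_{B_L}U(\omega)e^{\mathrm i\omega\cdot(W-W')}d\omega\Big|^2\Big]\lesssim\frac1{m^2}\int_{B_L}|U|^2,$$
by (A1) and Plancherel. The first term therefore contributes $O(L^{d/2}/m)$.

For the second term, $\mathbb E|\partial^\gamma(M-\mathbb EM)|^2\lesssim(1+|\omega|^2)/m$ for $|\gamma|\le2k$. Applying (A2) on dyadic shells, the trace of its covariance is at most
$$\frac Cm\sum_{1\le2^j\le2L}2^{j(2-2\beta)}\lesssim\frac{L^{\max(d/2,\,2-2\beta)}}m .$$
The trace bounds the Frobenius norm, and $\max(d/2,2-2\beta)=2+\kappa-2\beta$. ∎

*Proof of the theorem.* Under $H_0$, the statistics $V_{1,x,l}$ and $V_{0,x,l}$ are i.i.d., since they are invariant under translation. The $T_{x,j}$ are thus independent and symmetric. Hoeffding's inequality, conditional on their absolute values, gives level $\alpha$.

For the power, let $\theta_x=\|g_{1,x}-g_{0,x}\|_{2k,L}^2$ and $\Theta=\sum_x\theta_x$. Then $\mathbb ET_{x,j}=\theta_x$ and
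$$\operatorname{var}T_{x,j}\le2\theta_x\sigma+\sigma^2\le\theta_x^2+2\sigma^2.$$
Suppose $\Theta\ge\sqrt N\sigma$. Then $\sum T_{x,j}$ has mean $J\Theta$ and variance at most $3J\Theta^2$, and $\mathbb E\sum T_{x,j}^2\le4J\Theta^2$. Compare both sides of Step 4 with $J\Theta/2$. By Chebyshev's and Markov's inequalities, the test accepts with probability at most $\{12+32\log(1/\alpha)\}/J\le\alpha$.

Suppose instead that $\Theta<\sqrt N\sigma$, and put $z=L^2/m$. Averaging Lemma B.1 over sources gives
$$\Psi\lesssim L^{-\beta}+e^{Cz}(\sigma/\sqrt N)^{1/2}\lesssim L^{-\beta}\Big\{1+e^{Cz}z^{(2+\kappa)/4}(N/m^\kappa)^{-1/4}\Big\}.$$
If $N<m^\kappa$, then $z^{2+\kappa}=N/m^\kappa<1$. Otherwise $z\le c\log(eN/m^\kappa)$. In both cases the braces are bounded, so $\Psi\lesssim r_{N,m}$. ∎

### B.2 Proof of Theorem 3.2

Theorem 3.1 gives the upper bound. For the lower bound we draw the sources independently from a prior, using one of two constructions.

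**Lemma B.3.** *Draw $\tau\sim f_1$, and then $m$ observations from $q^\pm(\cdot-\tau e_1)$. Let $P^\pm$ be their joint density. If $\sqrt m\le L\le m+2$, then $\|P^+-P^-\|_1\lesssim e^{-cL^2/m}$. If $L=m+2$, then $P^+=P^-$.*

*Proof.* For a sample $\mathbf y=(y_1,\dots,y_m)$, define
$$F_{\mathbf y}(\tau)=f_1(\tau)\prod_if(y_i-\tau e_1),\qquad H_{\mathbf y}(\vartheta)=\prod_i\{1+\epsilon\cos(Ly_{i1}-\vartheta)\}=\sum_ja_j(\mathbf y)e^{\mathrm ij\vartheta}.$$
Then $P^+=\int F_{\mathbf y}(\tau)H_{\mathbf y}(L\tau)\,d\tau$, and $P^-$ is the same integral with $H_{\mathbf y}(L\tau+\pi)$. Since $H_{\mathbf y}\ge0$, we have $|a_j|\le a_0$. Hence
$$|P^+-P^-|(\mathbf y)\le2a_0(\mathbf y)\sum_{j\text{ odd}}\Big|\int F_{\mathbf y}(\tau)e^{\mathrm ijL\tau}d\tau\Big|.\tag{B.2}$$
The spectrum of $F_{\mathbf y}$ lies in $[-m-1,m+1]$. This proves the second claim.

For the first, take $0<v\le1$. Shifting the contour bounds the $j$th integral by $e^{-|j|Lv}\int|F_{\mathbf y}(\tau-\mathrm iv)|\,d\tau$. Every complex number $\rho$ satisfies
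$$|\rho|\le\operatorname{Re}\rho+|\rho-1|^2/2.\tag{B.3}$$
Together with (A.1), this gives, for all $\tau$ and $\vartheta$,
$$\int|f(y-\tau e_1+\mathrm ive_1)|\{1+\epsilon\cos(Ly_1-\vartheta)\}\,dy\le1+Cv^2 .$$
Since $a_0$ is the average of $H_{\mathbf y}$ over $\vartheta$, integrating (B.2) yields
$$\|P^+-P^-\|_1\lesssim e^{Cmv^2}\sum_{j\ge1}e^{-jLv}.$$
Take $v=cL/m$. ∎

Lemma B.3 does not locate the transition at $N=m^\kappa$. For that we spread the perturbation over many frequencies.

**Lemma B.4.** *Draw uniform signs $s$ and $\tau\sim f_1$. Then draw $m$ controls from $q_s$ and $m$ treated outcomes from $q_{\pm s}(\cdot-\tau e_1)$. Let $P_\pm$ be their joint law, and let $u=m\epsilon^2L^{-d/2}$. If $3\le L\le m$ and $u\le c$, then*
$$d_H^2(P_+,P_-)\lesssim u^2e^{-cL^2/m}+u^3 .$$

*Proof.* *Step 1: expansion.* Index the controls by $i\le m$ and the treated units by $i>m$. Write $f^\otimes=\prod_{i\le2m}f(y_i)$. For a function $h$ of the sample, let $h^\tau$ be obtained by subtracting $\tau e_1$ from every treated argument. Define
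$$\mathcal Ah=\int f_1(\tau)h^\tau d\tau,\qquad Q=\mathcal Af^\otimes,\qquad\|h\|_*^2=\int|h|^2/f^\otimes .$$
By Cauchy–Schwarz,
$$\int(\mathcal A|h|)^2/Q\le\|h\|_*^2.\tag{B.4}$$
The density of $P_\pm$ is $\mathcal A\sum_jh_j^\pm$, where
$$h_j^\pm=f^\otimes\epsilon^j\sum_{|I|=j}(\pm1)^{|\{i\in I:\,i>m\}|}\ \mathbb E_s\prod_{i\in I}w_s(y_i).$$
Terms with odd $j$ vanish. Terms for different sets $I$ are orthogonal, because $\int fw_s=0$. By (F2) and (A.4),
$$\|h_j^\pm\|_*^2=\binom{2m}j\epsilon^{2j}\,\mathbb E(s^\top Gs')^j\le(Cu)^j .$$
So the terms with $j\ge2$ have total norm $O(u)$, and those with $j\ge4$ have total norm $O(u^2)$.

*Step 2: the quadratic term.* Let $K^+(y)=K_0(y)e^{4\pi\mathrm iy_1}$, and set
$$\Gamma(y,y')=\sum_lK(Ly-l)K^+(Ly'-l),\qquad h=f^\otimes\sum_{i\le m<i'}\Gamma(y_i,y_{i'}).$$
Then $h_2^+-h_2^-=2\epsilon^2\operatorname{Re}h$. For $0<v\le1$, shifting the contour gives $\mathcal Ah=\int f_1(\tau-\mathrm iv)h^{\tau-\mathrm iv}d\tau$. Hence $|\mathcal Ah|\lesssim\mathcal A|h^{-\mathrm iv}|$.

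Write $\Gamma_v(y,y')=\Gamma(y,y'+\mathrm ive_1)$. The function $K^+$ is a smooth superposition of waves $e^{\mathrm i\omega\cdot y}$ with $\omega_1\ge2\pi$, so
$$|\Gamma_v(y,y')|\lesssim e^{-Lv}(1+L|y-y'|)^{-d-1}.$$
Let $Y,Y'$ be independent with density $f$. By (A.1), $1\le\mathbb E|\rho(Y')|^2\le1+Cv^2$. Since $\Gamma_v$ is centered in its first argument, expanding the square gives
$$\|h^{-\mathrm iv}\|_*^2\le e^{Cmv^2}\Big[m^2\,\mathbb E|\rho(Y')\Gamma_v(Y,Y')|^2+m^3\,\mathbb E\big|\mathbb E\{|\rho(Y')|^2\Gamma_v(Y,Y')\mid Y\}\big|^2\Big].$$
The first expectation is $O(L^{-d}e^{-2Lv})$.

For the second, write $|\rho|^2=\rho+\bar\rho-1+|\rho-1|^2$. The first three terms contribute zero, by disjointness of spectra. The conditional expectation is therefore $O(v^2L^{-d}e^{-Lv})$. With $v=cL/m$ we obtain
$$\epsilon^4\|h^{-\mathrm iv}\|_*^2\lesssim u^2(1+mv^4)e^{Cmv^2-2Lv}\lesssim u^2e^{-cL^2/m}.$$

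*Step 3: conclusion.* Let $\Lambda_\pm=dP_\pm/dQ$. By (B.4), in $L_2(Q)$,
$$\|\Lambda_+-1\|\lesssim u,\qquad\delta:=\|\Lambda_+-\Lambda_-\|\lesssim ue^{-cL^2/m}+u^2 .$$
Bound $(\sqrt{\Lambda_+}-\sqrt{\Lambda_-})^2$ by $2(\Lambda_+-\Lambda_-)^2$ where $\Lambda_+\ge1/2$, and by $|\Lambda_+-\Lambda_-|$ elsewhere. Cauchy–Schwarz and Chebyshev's inequality give
$$d_H^2\le2\delta^2+\delta\,Q(\Lambda_+<1/2)^{1/2}\lesssim\delta u .\qquad∎$$

*Proof of the theorem.* In Lemma B.3, let the controls have density $q^+$ under both priors. In both constructions the plus prior then satisfies $H_0$, and the minus prior has $\Psi\gtrsim\epsilon=c_1L^{-\beta}$ by (A.2). There are three cases.

1. If $N<m^\kappa$, use Lemma B.4 with $L=(Nm^2)^{1/(4\beta+d)}$. Then $Nu^2=c_1^4$.
2. If $m^\kappa\le N<m^{3\kappa/2}$, use Lemma B.4 with $L^2=C_1m\log(eN/m^\kappa)$. Here $\kappa>0$, so $u^2\le c_1^4m^{-\kappa}$. Hence $Nu^2e^{-cL^2/m}\le c_1^4$ and $Nu^3\le c_1^6$.
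3. If $N\ge m^{3\kappa/2}$, use Lemma B.3 with $L=\min[\{C_1m\log(eN)\}^{1/2},m+2]$. Here $\log(eN)\le3\log(eN/m^\kappa)$.

In each case $L^{-\beta}\asymp r_{N,m}$, and the choice of $c_1$ and $C_1$ makes the two $N$-fold products as close as we wish. Now apply (F1). ∎

### B.3 Proof of Proposition 3.1

In this proof only, take $f_1(y)\propto e^{-1/(1-y^2)}$ on $(-1,1)$, let $f$ be the product density, and set $q^\pm=f\{1\pm\epsilon\sin(Ly_1)\}$. These are densities, with means $O(\epsilon L^{-2})$ and with $\|\nabla q^\pm\|_1\lesssim L$. Their centered versions therefore remain at distance $\gtrsim\epsilon$. They lie in $\mathcal P(\beta,R)$, because they have bounded support and bounded Sobolev norm of order $\beta$. Draw $\tau\sim f_1$. All outcomes then lie in $[-2,2]^d$, and (B.2) holds with sines in place of cosines.

On a disc of radius $c(1-|y|)$ about $y$, we have $\operatorname{Re}(1-z^2)^{-1}\ge\frac34(1-y^2)^{-1}$. Cauchy's estimate then gives $\int(f_1^{(i)})^2/f_1\le C^{i+1}(i!)^4$.

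Let $n=\lceil\log(eN)\rceil+1$ and $v=\sqrt{n/m}$. By assumption $nv$ is small. For $|z|=v$, the Taylor polynomial $f_{1,z}=\sum_{i\le n}f_1^{(i)}z^i/i!$ thus satisfies
$$\int f_{1,z}=1,\qquad\int|f_{1,z}-f_1|^2/f_1\lesssim v^2,\qquad\|f_{1,z}''\|_1\lesssim1 .$$
By (B.3) and two integrations by parts, for all $\tau$ and $\vartheta$,
$$\int|f_{1,z}(y-\tau)|\{1+\epsilon\sin(Ly-\vartheta)\}\,dy\le1+C(v^2+L^{-2}).$$

Now $F_{\mathbf y}^{(n)}(\tau)/n!$ is the coefficient of $z^n$ in the product of the degree-$n$ Taylor polynomials of the factors of $F_{\mathbf y}$. For $L\ge\sqrt m$, Cauchy's formula on $|z|=v$ gives
$$\iint a_0(\mathbf y)|F_{\mathbf y}^{(n)}(\tau)|\,d\tau\,d\mathbf y\lesssim n!\,v^{-n}e^{Cmv^2}\le(C\sqrt{nm})^n .$$
Integrating by parts $n\ge2$ times in (B.2), we get $\|P^+-P^-\|_1\lesssim(C\sqrt{nm}/L)^n$. With $L=C_1\sqrt{nm}$, this is an arbitrarily small multiple of $1/N$, and (F1) gives the lower bound. The last statement follows from Theorem 3.1. ∎

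### B.4 Proof of Proposition 3.2

Take $L=(Nm^2)^{1/(4\beta+d)}$. For the upper bound, replace $\bar Y$ by the true mean in Algorithm 1. Then $g_a=\varphi_a$, so Lemma B.1 holds for all $L\ge1$ without the exponential factor. Lemma B.2 holds with $\sigma=CL^{d/2}/m$, since $M=1$. The power calculation is unchanged.

For the lower bound, use the priors of Lemma B.4 with $\tau=0$. Step 1 of its proof does not need $L\le m$. It shows that each mixture has $\chi^2$ divergence $O(u^2)$ from $f^\otimes$, and $Nu^2=c_1^4$. ∎

## C Proofs for Section 4

### C.1 Proof of Corollary 4.1

The upper bound follows from $\Psi^-\le\Psi$. When $\beta\ge1$, the densities of Section A.1 satisfy $\|\nabla q\|_1\lesssim1+\epsilon L\lesssim1$. By (A.2) and (A.3), each alternative pair used for Theorem 3.2 has
$$D\{q',q(\cdot-t)\}\ge\max\{c\epsilon-C|t|,\ c\min(|t|,1)\}\gtrsim\epsilon$$
for every $t$. The same priors therefore give the lower bound. ∎

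### C.2 Proof of Theorem 4.1

**Lower bound.** Under the alternative prior, the arms have densities $q_s$ and $q_{s'}$, with $s,s'$ independent.

We first show that $\Psi^-\gtrsim\epsilon$ with probability tending to one as $L\to\infty$. Shifts with $|t|>1$ are covered by (A.3). For $|t|\le1$,
$$\int w_{s'}\{q_{s'}-q_s(\cdot-t)\}=\epsilon\int fw_{s'}^2-\epsilon\int w_{s'}(y)\,(fw_s)(y-t)\,dy .$$
Given $s$, the last integral is a sum of independent signs whose squared coefficients add to $O(L^{-d})$. It is $CL$-Lipschitz in $t$. By Hoeffding's inequality on a net of $O(L^d)$ points, it is uniformly below $\frac12\int fw_{s'}^2$ with probability $1-o(1)$. As $w_{s'}$ is bounded, the claim follows.

Give each arm a Poisson sample size with mean $2m$. Any test based on $m$ observations can still be run, except on an event of probability $o(1)$. Take likelihood ratios with respect to the model in which both arms have density $f$. In one arm, the likelihood ratios of $q_s$ and $q_{s'}$ have inner product $\exp(a\,s^\top Gs')$, where $a=2m\epsilon^2$. Let $\Lambda_1$ be the likelihood ratio of the alternative mixture, and again put $u=m\epsilon^2L^{-d/2}$.

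If $4\beta+d\ge4$, take $L=m^{2/(4\beta+d)}$, so that $u=c_1^2$. Lemma A.1 and (A.4) give $\|\Lambda_1-1\|^2\lesssim u^2$. Apply (F1) with the null $(f,f)$.

If $4\beta+d<4$, take $L=(m^2/\log m)^{1/(4\beta+d)}$, so that $u^2=c_1^4\log m$. Then $L\ge m^{1/2+2\eta}$ for some $\eta>0$. Let $T=\lfloor m^\eta\rfloor$. Under the null prior, the arms have densities $q_s$ and $q_s(\cdot-je_1/L)$, with $j$ uniform on $\{1,\dots,T\}$.

Write $(\pi_js)_l=s_{l-je_1}$. The treated density is $f(\cdot-je_1/L)(1+\epsilon w_{\pi_js})$. Replacing it by $q_{\pi_js}$ changes the law of the data by $O(mT^2/L^2)=o(1)$ in squared Hellinger distance. Let $\Lambda_0$ be the likelihood ratio of the null mixture after this replacement.

The inner products $\langle\Lambda_1,\Lambda_1\rangle$, $\langle\Lambda_0,\Lambda_1\rangle$ and $\langle\Lambda_0,\Lambda_0\rangle$ are averages over $j,j'$ of the expectation in Lemma A.1. The respective matrices are
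$$a\begin{pmatrix}G&0\\0&G\end{pmatrix},\qquad a\begin{pmatrix}G&\pi_j^\top G\end{pmatrix},\qquad a\,(G+\pi_j^\top G\pi_{j'}).$$
Each has operator norm $O(uL^{-d/2})$. The first two have squared Frobenius norm $2a^2\|G\|_F^2=O(u^2)$. By (A.4), that of the third differs from this by $O\{u^2(1+|j-j'|)^{-2}\}$. The leading terms therefore cancel, and
$$\|\Lambda_0-\Lambda_1\|^2\lesssim e^{Cu^2}(T^{-1}+L^{-d}).$$
This tends to zero when $c_1$ is small, and (F1) applies.

**Upper bound.** When $4\beta+d\ge4$, Theorem 3.1 gives the result. Suppose $4\beta+d<4$, so that $\beta<1$. Let $h=(\log m/m^2)^{1/(4\beta+d)}$. Then
$$h^{2\beta}=h^{-d/2}\sqrt{\log m}/m.$$
By (A2) and Plancherel, for bounded $t$,
$$\|q(\cdot-t)-q\|_1\lesssim\big\|(1+|y|)^k\{q(\cdot-t)-q\}\big\|_2\lesssim|t|^\beta.\tag{C.1}$$

Split each arm into three parts, and center the last two at the sample mean of the first. We condition on both centering errors being at most one, an event of probability $1-o(1)$. For $t\in h\mathbb Z^d\cap B_3$, let $\Delta_t$ be the resulting treated density minus the resulting control density translated by $t$.

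Consider the grid cubes $I$ of side $h$ that meet the ball of radius $h^{-\beta/(4d+5)}$. By (A1), the mass outside them is $O(h^\beta)$. If $y_I$ is the center of $I$, set
$$\lambda_I=(1+|y_I|)^{d+1}\lesssim h^{-\beta/4},\qquad\langle z,z'\rangle=h^{-d}\sum_I\lambda_Iz_Iz'_I .$$
Let $\delta_t=(\int_I\Delta_t)_I$ and $\theta_t=\|\delta_t\|^2$. Under $H_0$, (C.1) gives $\min_t\theta_t\lesssim h^{2\beta}$. In general, (C.1) and Cauchy–Schwarz give
$$\Psi^-\le\|\Delta_t\|_1\lesssim\theta_t^{1/2}+h^\beta\quad\text{for every }t.$$

Let $Z_t$ and $Z_t'$ be the empirical versions of $\delta_t$ from the second and third parts, and put $\hat\theta_t=\langle Z_t,Z_t'\rangle$. It suffices to show that, with probability $1-o(1)$,
$$|\hat\theta_t-\theta_t|\le\theta_t/2+Ch^{2\beta}\quad\text{for all }t.\tag{C.2}$$
The test that rejects when $\min_t\hat\theta_t$ exceeds a large multiple of $h^{2\beta}$ then has the required errors.

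There are $O(m^2)$ shifts, so we work with events of probability $1-O(m^{-3})$. By (A1), all cell probabilities are $O\{h^d(1+|y_I|)^{-5d-5}\}$. For fixed $z$, the function equal to $h^{-d}\lambda_Iz_I$ on $I$ thus has variance $O(\|z\|^2)$. Bernstein's inequality gives
$$|\langle Z_t-\delta_t,z\rangle|\lesssim\|z\|\sqrt{\frac{\log m}m}+h^{-d-\beta/4}\max_I|z_I|\,\frac{\log m}m,\tag{C.3}$$
and likewise for $Z_t'$. It also gives $\max_I|Z'_{t,I}|\lesssim h^d+\log m/m$.

Next, $\mathbb E\|Z_t'-\delta_t\|^2\lesssim h^{-d}/m$. Apply (F3) to the unit ball, with $\sigma\lesssim1$ and $U\lesssim h^{-d/2-\beta/8}$. This yields $\|Z_t'-\delta_t\|\lesssim(h^{-d}/m)^{1/2}$.

Finally, write $\hat\theta_t-\theta_t=\langle Z_t-\delta_t,Z_t'\rangle+\langle Z_t'-\delta_t,\delta_t\rangle$. Applying (C.3) to both terms, the first conditionally on $Z_t'$, gives
$$|\hat\theta_t-\theta_t|\lesssim\sqrt{\frac{\theta_t\log m}m}+\frac{h^{-d/2}\sqrt{\log m}}m+h^{-\beta/4}\Big(\frac{\log m}m+\frac{h^{-d}\log^2m}{m^2}\Big).$$
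The middle term equals $h^{2\beta}$. The last term equals
$$h^{2\beta}\big(h^{d/2-\beta/4}\sqrt{\log m}+h^{7\beta/4}\log m\big)=o(h^{2\beta}).$$
The first term contributes at most $\theta_t/2+C\log m/m$. This proves (C.2). ∎
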